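# A Note on the Number of *f*-Divergences That Determine a Monotone Divergence

Claude

*Autonomous unpublished manuscript*

Amari (2009) conjectured that every information monotone divergence is a function of one *f*-divergence, and Liang (2016) gave a counterexample built from two. We ask how many are needed when the convex generators may be adapted to the divergence and the outer function is arbitrary. For probability distributions on $n\ge3$ letters, the worst-case answer is exactly $2n-2$. The Chernoff information, the power of the Neyman-Pearson test at any fixed level in $(0,1)$, and the area under the optimal ROC curve each need this number. For analytic divergences, we bound the number from both sides by ranks of influence functions. We also show that $k$ *f*-divergences determine every monotone divergence that is Lipschitz in total variation to within $O(k^{-3/2})$ on all finite alphabets, and to within $O(k^{-1})$ if the outer function must be nondecreasing. Both rates are sharp for the area under the ROC curve.

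## 1 Introduction

A divergence used for statistical inference should not increase when the data are processed. The *f*-divergences (Csiszár, 1963) have this property, and so does every nondecreasing function of them. Amari (2009) conjectured that every information monotone divergence is a function of a single *f*-divergence. Polyanskiy and Verdú (2010) and Jiao, Courtade, No, Venkat, and Weissman (2014) observed that this is not so. Liang (2016) proved that, on positive measures of any dimension $n\ge2$, a divergence of the form $D_{f_1}+D_{f_2}^2$ is a counterexample.

Liang's example fails the conjecture only narrowly, since it is a function of two *f*-divergences. This suggests the problem studied here.

**Question:** Given a monotone divergence $D$ on $n$ letters, what is the least $k$ for which
$$D=\kappa(D_{f_1},\dots,D_{f_k})\tag{1.1}$$
holds with some convex $f_1,\dots,f_k$ and some function $\kappa$?

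The classical theory of moments gives $k\le2n-2$, because that many *f*-divergences identify the pair of distributions up to sufficiency. One might expect a single number $D$ to need far less, especially as the $f_j$ may depend on $D$ and $\kappa$ need not be continuous.

We first show that this expectation is wrong for $n\ge3$. If an analytic divergence can be written with $k<2n-2$, then its influence functions at pairs on $n-1$ letters span at most $k$ dimensions modulo affine functions (theorem 1). It follows that a natural extension of Liang's example realizes every value from $1$ to $2n-2$, and that the Chernoff information needs $2n-2$. The Neyman-Pearson power and the area under the ROC curve also need $2n-2$ (theorem 2). In contrast, the Bayes error at a fixed prior is a function of one *f*-divergence.

Second, we allow an error in equation 1.1 and let the alphabet be arbitrary. For monotone divergences that are Lipschitz in total variation, the worst-case error has exact order $k^{-3/2}$. It has exact order $k^{-1}$ if $\kappa$ must be nondecreasing, as in Liang's construction (theorems 3 and 4).

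Relations among *f*-divergences, ROC curves, and testing are surveyed by Reid and Williamson (2011). Guntuboyina, Saha, and Schiebinger (2014) bound one *f*-divergence in terms of finitely many others. The closest analog of our exact count that we know is the lower bound of Wagstaff, Fuchs, Engelcke, Osborne, and Posner (2022) on the latent dimension of continuous sum-decompositions of set functions. Our lemma 2 adapts to nonsmooth functions the classical fact that secant varieties of curves have the expected dimension (see Ådlandsvik, 1987). The exponent $3/2$ comes from Gluskin's (1974) theorem on Kolmogorov widths, and the upper bounds in section 4 also use a theorem of Torgersen (1970).

## 2 Monotone Divergences and Their Basic Properties

**2.1 Monotone Divergence.** Let $\mathcal P_n$ be the set of strictly positive probability vectors of length $n$. A *monotone divergence* is a function $D[\mathbf p:\mathbf q]\ge0$, defined on $\mathcal P_n\times\mathcal P_n$ for every $n$, that vanishes for $\mathbf p=\mathbf q$ and satisfies
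$$D[K\mathbf p:K\mathbf q]\le D[\mathbf p:\mathbf q]$$
for every stochastic matrix $K$ with positive outputs. Every such $K$ is a splitting of letters followed by a coarse graining. Hence this is information monotonicity in the sense of Liang (2016), without the requirement of strictness. We do not require $D$ to be quadratic near the diagonal.

For any convex $f$ on $(0,\infty)$ with $f(1)=0$, put
$$D_f[\mathbf p:\mathbf q]=\sum_ip_if(q_i/p_i).$$
We call $f$ *standard* if it is strictly convex and $C^2$, with $f'(1)=0$ and $f''(1)=1$.

**2.2 The Measure of a Pair.** Set
$$w_i=\frac{p_i+q_i}2,\qquad x_i=\frac{q_i-p_i}{q_i+p_i},\qquad \mu=\sum_iw_i\delta_{x_i}.$$
Then $\mu$ belongs to the set $\mathcal A$ of finitely supported probability measures on $(-1,1)$ with mean zero. Pairs on $n$ letters give exactly the set $\mathcal A_n$ of such measures with at most $n$ atoms.

Merging letters with the same likelihood ratio is reversible. A monotone divergence therefore depends only on $\mu$, and we write it as $D(\mu)$. In particular,
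$$D_f(\mu)=\int g\,d\mu,\qquad g(x)=(1-x)f\Big(\frac{1+x}{1-x}\Big),$$
and $g$ ranges over all convex functions on $(-1,1)$ with $g(0)=0$. For a finitely supported signed measure $\sigma$, write
$$U_\sigma(t)=\int|x-t|\,d\sigma(x).$$

**2.3 Three Divergences from Hypothesis Testing.** The Chernoff information is
$$C(\mu)=-\log\min_{0\le\lambda\le1}\int g_\lambda\,d\mu,\qquad g_\lambda(x)=(1-x)^{1-\lambda}(1+x)^\lambda .$$
Here $\int g_\lambda\,d\mu=\sum_ip_i^{1-\lambda}q_i^\lambda$. For $0<a<1$, the Neyman-Pearson power in excess of the level is
$$B_a[\mathbf p:\mathbf q]=\max\Big\{\sum_it_iq_i:\ 0\le t_i\le1,\ \sum_it_ip_i\le a\Big\}-a .$$
The area under the optimal ROC curve is $(1+A)/2$, where
$$A[\mathbf p:\mathbf q]=\sum_{i<j}|p_iq_j-p_jq_i|=\iint|x-y|\,d\mu(x)\,d\mu(y).$$
All three are monotone. For $A$, this follows from $A=\frac12\|\mathbf p\otimes\mathbf q-\mathbf q\otimes\mathbf p\|_1$.

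**2.4 The Number of *f*-Divergences.** Let $N_n(D)$ be the least $k$ for which equation 1.1 holds on $\mathcal P_n\times\mathcal P_n$. No regularity is imposed on $\kappa$, and the $f_j$ need only be convex. We always have
$$N_n(D)\le2n-2.\tag{2.1}$$
Indeed, the generators $r^j-1-j(r-1)$, $2\le j\le2n-1$, determine the moments of $\sum_ip_i\delta_{q_i/p_i}$ up to order $2n-1$. The difference of two such measures has at most $2n$ atoms, so it is zero if these moments agree.

**2.5 Influence Functions.** Let $\mu=\sum_iw_i\delta_{x_i}\in\mathcal A$ have distinct atoms and positive weights. We call a continuous function $\varphi$ on $(-1,1)$ an *influence function* of $D$ at $\mu$ if there are numbers $\psi_i$ with the following property. For every $z$ that is not an atom, and every
$$\nu=\sum_i(w_i+\Delta w_i)\delta_{x_i+\Delta x_i}+\varepsilon\delta_z\in\mathcal A,\qquad\varepsilon\ge0,\tag{2.2}$$
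we have, as $\xi=(\Delta w,\Delta x,\varepsilon)\to0$,
$$D(\nu)-D(\mu)=\sum_i\big(\varphi(x_i)\Delta w_i+w_i\psi_i\Delta x_i\big)+\varepsilon\varphi(z)+o(|\xi|).\tag{2.3}$$

**Definition 1.** *A monotone divergence is analytic if there are functions $\varphi_\mu$, $\mu\in\mathcal A\setminus\{\delta_0\}$, such that*
$$D(\nu)-D(\mu)=\int_0^1\!\!\int\varphi_{(1-s)\mu+s\nu}\,d(\nu-\mu)\,ds\qquad(\mu\ne\nu),\tag{2.4}$$
*and, for each $m$, $\varphi_\mu(x)$ is real analytic in $(w_1,\dots,w_m,x_1,\dots,x_m,x)$ wherever $\mu=\sum_iw_i\delta_{x_i}\neq\delta_0$, including the faces $w_i=0$.*

*Let $R_m(D)$ be the dimension of the span of $\{\varphi_\mu:\mu\in\mathcal A_m\setminus\{\delta_0\}\}$ modulo affine functions, and let $R(D)=\sup_mR_m(D)$.*

Substituting equation 2.2 into equation 2.4 shows that $\varphi_\mu$ is an influence function, with $\psi_i=\varphi_\mu'(x_i)$.

The derivative of $D((1-s)\mu+s\nu)$ at $s=0$ is $\int\varphi_\mu\,d(\nu-\mu)$. Thus $\varphi_\mu$ is unique up to an affine function. By monotonicity, this derivative cannot increase when two atoms of $\nu$ are merged at their barycenter. Hence $\varphi_\mu$ is convex.

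## 3 On the Exact Number of *f*-Divergences

The idea is to add a letter of small mass to a pair on $n-1$ letters. With too few *f*-divergences, a change in the position of the new letter can be hidden by adjusting the masses and the old positions. This forces the influence function to agree locally with a combination of the generators.

Since convex generators need not be $C^1$, we use the following substitute for the inverse function theorem.

**Lemma 1.** *Let $\Psi$ be a continuous map between spaces of the same finite dimension, defined near $0$, with $\Psi(0)=0$. Suppose it has an invertible derivative $B$ at $0$. For every $\eta$ and all small $t>0$, the equation $\Psi(\xi)=t\eta$ has a solution $\xi=O(t)$.*

**Proof.** The map $\xi\mapsto\xi-B^{-1}(\Psi(\xi)-t\eta)$ equals $tB^{-1}\eta+o(|\xi|)$. For small $t$, it sends the closed ball of radius $(|B^{-1}\eta|+1)t$ into itself. Apply Brouwer's theorem. ∎

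For the next two lemmas, fix $n\ge3$ and convex functions $g_1,\dots,g_k$ on $(-1,1)$ with $k\le2n-3$. Put
$$V=\operatorname{span}\{1,x,g_1,\dots,g_k\},\qquad\dim V\le2n-1.$$
Let $E$ be the set of points at which every $g_j$ is differentiable. Its complement is countable, and each $g_j'$ is continuous relative to $E$.

**Lemma 2.** *Let $0<y_0<1$. There exist an open interval $I\subset(-1,0)$ and distinct points of $E$,*
$$x_1,\dots,x_{n-2}\in I,\qquad x_{n-1}\in(y_0,1),$$
*together with a set $\Omega\in\{I,\ I\cup(y_0,1)\}$ and an index set $T\ni1$ with $x_i\in\Omega$ for $i\in T$, such that, for $W=V|_\Omega$:*

1. *An element of $V$ that vanishes on a subinterval of $I$ vanishes on $I$.*
2. *The map $H:W\to\mathbb R^{2|T|}$, $u\mapsto(u(x_i),u'(x_i))_{i\in T}$, is onto.*
3. *The kernel of $H$ is zero or is spanned by a function $v_0$ that does not vanish identically on $I$.*

*These properties persist when the $x_i$ are moved slightly within $E$, and $v_0$ can be chosen to vary continuously.*

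**Proof.** Choose $I$ to minimize $\dim V|_I$ among the open subintervals of $(-1,0)$. This gives property 1.

We use the following observation. If a subspace of $V|_I$ has dimension at least two, then $u\mapsto(u(x),u'(x))$ maps it onto $\mathbb R^2$ for infinitely many $x\in I\cap E$. To see this, take independent elements $u_1,u_2$ and a subinterval on which $u_1\ne0$. There $u_2/u_1$ is locally Lipschitz, and it is nonconstant by property 1. Its derivative, and hence the Wronskian of $u_1,u_2$, is nonzero on a set of positive measure.

*Case 1: $\dim V|_I\le2n-3$.* Take $\Omega=I$ and $W_1=W$. Choose any $x_{n-1}\in E\cap(y_0,1)$, and do not put $n-1$ in $T$.

*Case 2: $\dim V|_I\ge2n-2$.* Take $\Omega=I\cup(y_0,1)$. The elements of $W$ that vanish on $I$ form a space of dimension at most one. Choose $x_{n-1}\in E\cap(y_0,1)$ at which its generator, if there is one, is nonzero. Put $n-1$ in $T$, and let
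$$W_1=\{u\in W:u(x_{n-1})=u'(x_{n-1})=0\}.$$
Since $W$ contains the affine functions, $W_1$ has codimension two in $W$. By the choice of $x_{n-1}$, restriction to $I$ is injective on $W_1$.

In both cases, $W_1$ embeds in $V|_I$ and $2\le\dim W_1\le2n-3$. By the observation, we can successively impose double zeros at distinct points $x_1,x_2,\ldots\in I\cap E$, lowering the dimension by two each time. We stop when the dimension is at most one, which takes between $1$ and $n-2$ steps. Put these indices in $T$, and choose any remaining points arbitrarily in $I\cap E$. Properties 2 and 3 follow.

The last assertion holds because $H$ depends continuously on points of $E$. ∎

**Lemma 3.** *Suppose $D$ is a function of $\int g_1\,d\mu,\dots,\int g_k\,d\mu$ on $\mathcal A_n$. Let $x_1,\dots,x_{n-1}\in E$ have the properties in lemma 2, and let $\mu\in\mathcal A$ have exactly these atoms. Suppose $D$ has an influence function $\varphi$ at $\mu$. Then:*

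1. *$\varphi$ is differentiable at $x_1$.*
2. *$\varphi$ agrees with an element of $V$ on every subinterval of $I$ on which $v_0$ has no zero. If $\ker H=0$, it does so on all of $I$.*

**Proof.** Since $H$ is onto, there is $v\in W$ with $v(x_i)=\varphi(x_i)$ and $v'(x_i)=\psi_i$ for $i\in T$. Put $\tilde\varphi=\varphi-v$ on $I$.

Let $z\in I$ not be an atom. Let $\nu_{z,\xi}$ be the signed measure given by the formula in equation 2.2, with only the atoms indexed by $T$ perturbed. Thus $\xi\in\mathbb R^{2|T|+1}$. For small $\xi$, the difference $\nu_{z,\xi}-\mu$ is supported in $\Omega$, so it defines a functional $\Psi_z(\xi)\in W^*$. The map $\Psi_z$ is continuous, and
$$\Psi_z(\xi)(u)=\sum_{i\in T}\big(u(x_i)\Delta w_i+w_iu'(x_i)\Delta x_i\big)+\varepsilon u(z)+o(|\xi|).\tag{3.1}$$
If $\xi$ is small, $\varepsilon\ge0$, and $\Psi_z(\xi)$ annihilates the affine functions, then $\nu_{z,\xi}\in\mathcal A_n$. Equations 2.3 and 3.1 then give
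$$D(\nu_{z,\xi})-D(\mu)=\Psi_z(\xi)(v)+\varepsilon\tilde\varphi(z)+o(|\xi|).\tag{3.2}$$
By hypothesis, the left side depends only on the functional $\Psi_z(\xi)$.

Suppose first that $\ker H=0$. Then $\xi\mapsto(\Psi_z(\xi),\varepsilon)$ has an invertible derivative at $0$. By lemma 1, we can solve $\Psi_z(\xi)=0$, $\varepsilon=t$ with $\xi=O(t)$. The left side of equation 3.2 is then zero, so $\tilde\varphi(z)=0$. By continuity, $\varphi=v$ on $I$, and both claims follow.

Now let $\ker H=\mathbb Rv_0$, so that $\dim W=2|T|+1$. Take two points $z,z'\in I$ that are not atoms and satisfy $v_0(z)v_0(z')>0$. A function annihilated by the range of the derivative of $\Psi_z$ lies in $\ker H$ and vanishes at $z$, so it is zero. Hence that derivative is invertible, and the same holds for $z'$.

The function $v_0$ is nonzero and has a double zero, so it is not affine. Choose $\eta\in W^*$ that annihilates the affine functions and has $\eta(v_0)=\operatorname{sgn}v_0(z)$. By lemma 1, for small $t>0$ there are $\xi,\xi'=O(t)$ with
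$$\Psi_z(\xi)=t\eta=\Psi_{z'}(\xi').$$
Evaluating equation 3.1 at $v_0$ gives
$$\varepsilon=\frac t{|v_0(z)|}+o(t),\qquad\varepsilon'=\frac t{|v_0(z')|}+o(t),$$
and both are positive. The two perturbed measures therefore lie in $\mathcal A_n$ and have the same value of $D$. Dividing equation 3.2 by $t$ and letting $t\to0$, we obtain
$$\frac{\tilde\varphi(z)}{v_0(z)}=\frac{\tilde\varphi(z')}{v_0(z')}.$$
Thus $\tilde\varphi$ is a constant multiple of $v_0$ on each of the sets $I\cap\{v_0>0\}$ and $I\cap\{v_0<0\}$. This proves claim 2.

By property 1 of lemma 2, these two sets are together dense in $I$. Hence $|\tilde\varphi|\le c|v_0|$ on $I$ for some constant $c$. Since $v_0(x)=o(|x-x_1|)$ and $v$ is differentiable at $x_1$, claim 1 follows. ∎

We can now bound $N_n(D)$ from both sides.

**Theorem 1.** *Let $D$ be an analytic monotone divergence and $n\ge3$. Then*
$$\min\{R_{n-1}(D),\,2n-2\}\le N_n(D)\le\min\{R(D),\,2n-2\}.$$
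*In particular, $N_n(D)=\min\{R(D),2n-2\}$ whenever $R_{n-1}(D)=R(D)$.*

**Proof.** For the upper bound, by equation 2.1 we may assume $R=R(D)<\infty$. Choose $R$ of the functions $\varphi_\mu$ that span the others modulo affine functions. They are convex, so after subtracting constants they define *f*-divergences. If these *f*-divergences agree at $\mu$ and $\nu$, the integrand in equation 2.4 vanishes, and $D(\mu)=D(\nu)$.

For the lower bound, suppose equation 1.1 holds on $n$ letters with $k\le2n-3$. Apply lemma 2 with any $y_0$. Choose a compact interval $I'\subset I$ of positive length on which $v_0$, if present, has no zero. It still has no zero there after a small movement of the atoms within $E$. By lemma 3,
$$\varphi_\mu|_{I'}\in V|_{I'}\tag{3.3}$$
for a dense subset of a nonempty open set of pairs in $\mathcal P_{n-1}\times\mathcal P_{n-1}$.

Membership in the finite-dimensional space $V|_{I'}$ is a system of linear relations, each involving finitely many point values. Each relation is analytic in the pair. The set of pairs with $\mathbf p\ne\mathbf q$ is connected if $n-1\ge3$. If $n-1=2$, it has two components, which relabeling exchanges. Hence equation 3.3 holds for all $\mu\in\mathcal A_{n-1}\setminus\{\delta_0\}$.

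Restriction to $I'$ is injective on analytic functions. So the span of $1$, $x$, and these $\varphi_\mu$ has dimension at most $\dim V\le k+2$. That is, $R_{n-1}(D)\le k$. ∎

**Corollary 1.** *Let $n\ge3$, and let $f_1,\dots,f_R$ be linearly independent, real analytic, standard convex functions. Then*
$$D=D_{f_1}+D_{f_2}^2+\dots+D_{f_R}^R$$
*satisfies $N_n(D)=\min\{R,2n-2\}$. Hence every value from $1$ to $2n-2$ occurs.*

**Proof.** The divergence is analytic, with $\varphi_\mu=\sum_jjD_{f_j}(\mu)^{j-1}g_j$. The normalization at $1$ makes the $g_j$ independent modulo affine functions. Along a line of binary pairs through the diagonal, the $j$th coefficient vanishes to order exactly $2(j-1)$. The coefficients are therefore linearly independent on $\mathcal A_2$, and $R_2(D)=R(D)=R$. ∎

For $R=2$, this covers Liang's example. It shows that the example refutes the conjecture on normalized distributions when $n\ge3$, even if nonsmooth generators are allowed.

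**Theorem 2.** *For every $n\ge3$ and $0<a<1$,*
$$N_n(C)=N_n(B_a)=N_n(A)=2n-2.$$

**Proof.** Only the lower bounds need proof.

*Chernoff information.* For $\mu\ne\delta_0$, the function $\lambda\mapsto\int g_\lambda\,d\mu$ has a positive second derivative and equals $1$ at both endpoints. Its minimizer $\lambda(\mu)\in(0,1)$ is thus unique and analytic in the weights and atoms. Differentiating along segments shows that $C$ is analytic, with
$$\varphi_\mu=-\frac{g_{\lambda(\mu)}}{\int g_{\lambda(\mu)}\,d\mu}.$$

For $\mathbf p=(\frac12,\frac12)$ and $\mathbf q=(\frac1{10},\frac9{10})$, the derivative in $\lambda$ at $\frac12$ is
$$20^{-1/2}\log(729/625)\ne0,$$
so $\lambda(\mu)\ne\frac12$. Exchanging $\mathbf p$ and $\mathbf q$ replaces $\lambda$ by $1-\lambda$. Since $\mathcal A_2\setminus\{\delta_0\}$ is connected, $\lambda$ takes an interval of values on it. The functions $g_\lambda$ are linearly independent, so $R_2(C)=\infty$. Theorem 1 applies.

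*Area under the ROC curve.* Near a configuration of distinct atoms, $A$ is a polynomial in the variables of equation 2.2. Its influence function is $2U_\mu$, which has a corner at every atom. If $N_n(A)\le2n-3$, this contradicts claim 1 of lemma 3.

*Neyman-Pearson power.* Suppose $N_n(B_a)\le2n-3$, and apply lemma 2 with $y_0=1-a$. The measure in $\mathcal A$ supported on $\{x_1,x_{n-1}\}$ gives $\mathbf p$-mass at most $1-x_{n-1}<a$ to $x_{n-1}$. Perturb it so that the other atoms have small positive weights. The resulting $\mu$ satisfies
$$\sum_{x_i>x_1}p_i<a<\sum_{x_i\ge x_1}p_i .$$
For $\nu$ as in equation 2.2 with small $\xi$, the optimal test therefore randomizes at the atom $t=x_1+\Delta x_1$. This gives
$$B_a(\nu)+a=a\,\frac{1+t}{1-t}+\frac2{1-t}\int(x-t)_+\,d\nu(x).$$
The right side is smooth in $\xi$. The influence function is $2(x-x_1)_+/(1-x_1)$, which has a corner at $x_1$. This again contradicts lemma 3. ∎

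**Remark 1.** The restriction $n\ge3$ is necessary. On two letters, $A=|p_1-q_1|$ is an *f*-divergence.

**Remark 2.** On positive measures $\mathbf m,\mathbf n$, the setting of Liang (2016), the argument for equation 2.1 shows that $2n-2$ *f*-divergences suffice together with the total masses $|\mathbf m|,|\mathbf n|$. The masses cannot be omitted. For $\mathbf m=(1,c)$ and $\mathbf n=(2,c)$, every *f*-divergence equals $f(2)$. However, the monotone divergence
$$\chi^2\big[\mathbf m/|\mathbf m|:\mathbf n/|\mathbf n|\big]+(|\mathbf m|-|\mathbf n|)^2$$
varies with $c$. It is therefore not a function of all *f*-divergences taken together.

## 4 Approximation and Nondecreasing Outer Functions

By theorem 2, no fixed number of *f*-divergences works on all alphabets. We now determine how well $k$ of them can do.

**Definition 2.** *Let*
$$e_k(D)=\inf_{f_1,\dots,f_k,\kappa}\ \sup_{\mu\in\mathcal A}\big|D(\mu)-\kappa(D_{f_1}(\mu),\dots,D_{f_k}(\mu))\big|.$$
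*Define $e_k^\uparrow(D)$ in the same way, with $\kappa$ nondecreasing in each variable. We call $D$ $L$-Lipschitz if, on every alphabet,*
$$|D[\mathbf p:\mathbf q]-D[\mathbf p':\mathbf q']|\le L(\|\mathbf p-\mathbf p'\|_1+\|\mathbf q-\mathbf q'\|_1).$$

The tensor formula in section 2.3 shows that $A$ is $1$-Lipschitz.

**Lemma 4.** *If $D$ is monotone and $L$-Lipschitz, and $U_\mu\le U_\nu+\eta$ on $[-1,1]$, then $D(\mu)\le D(\nu)+2L\eta$.*

**Proof.** Let $(\mathbf p,\mathbf q)$ and $(\mathbf p',\mathbf q')$ have measures $\mu$ and $\nu$. We use Torgersen's (1970) randomization criterion for dichotomies. It states that if
$$\|s\mathbf p-(1-s)\mathbf q\|_1\le\|s\mathbf p'-(1-s)\mathbf q'\|_1+\eta\qquad(0\le s\le1),$$
then some stochastic matrix $K$ satisfies $\|K\mathbf p'-\mathbf p\|_1\le\eta$ and $\|K\mathbf q'-\mathbf q\|_1\le\eta$.

The two norms in the hypothesis are $U_\mu(2s-1)$ and $U_\nu(2s-1)$, so the criterion applies. After an arbitrarily small perturbation, $K$ has positive outputs. The Lipschitz condition and monotonicity give the claim. ∎

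The next lemma is a form of Gluskin's (1974) width estimate. We include a proof, using the standard construction from polynomials over finite fields (see DeVore, 2007).

**Lemma 5.** *For every integer $J\ge1$, there is a space of continuous piecewise linear functions on $[-1,1]$, of dimension at most $10\cdot2^J$, that approximates each function $|x-t|$, $t\in[-1,1]$, uniformly to within $c\,2^{-3J/2}$. The constant $c$ is absolute.*

**Proof.** Divide $[-1,1]$ into $2^\ell$ equal cells, and let $\tau_{\ell,i}$ be the tent of height one on cell $i$. Successive linear interpolation gives
$$|x-t|=h(x)+\sum_{\ell\ge J}c_\ell\,\tau_{\ell,i_\ell}(x),\qquad|c_\ell|\le2^{-\ell}.$$
Here $h$ is the interpolant at level $J$, and cell $i_\ell$ contains $t$. Include in the space all continuous functions that are linear on the cells of level $J$.

For $\ell=J+j$ with $0\le j\le J/2$, choose a prime $P$ with
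$$2^{(J-j)/2}\le P\le2\cdot2^{(J-j)/2}.$$
Since $2^\ell\le P^6$, we can assign distinct polynomials $\pi_i$ of degree at most five over $\mathbb F_P$ to the cells. Include the $P^2$ functions
$$S_{\alpha,\beta}=\sum_{i:\ \pi_i(\alpha)=\beta}\tau_{\ell,i},\qquad\alpha,\beta\in\mathbb F_P.$$
Two distinct polynomials agree at no more than five points, and the tents at one level have disjoint interiors. Hence $P^{-1}\sum_\alpha S_{\alpha,\pi_i(\alpha)}$ is within $5/P$ of $\tau_{\ell,i}$.

The dimension is at most $2^J+1+\sum_j4\cdot2^{J-j}\le10\cdot2^J$. Discarding the higher levels, we obtain an error of at most
$$\sum_{0\le j\le J/2}5\cdot2^{-J-j}\,2^{-(J-j)/2}+\sum_{j>J/2}2^{-J-j}\le c\,2^{-3J/2}.\qquad∎$$

**Theorem 3.** *There is an absolute constant $c$ such that every $L$-Lipschitz monotone divergence satisfies*
$$e_k(D)\le cLk^{-3/2},\qquad e_k^\uparrow(D)\le\frac{4L}{k+1}\qquad(k\ge1).$$
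*The generators can be chosen independently of $D$.*

**Proof.** A continuous piecewise linear function is, up to a constant, a difference of two convex functions that vanish at $0$. Thus $20\cdot2^J$ *f*-divergences determine the integrals of all functions in the space of lemma 5. If they agree at $\mu$ and $\nu$, then
$$\|U_\mu-U_\nu\|_\infty=O(2^{-3J/2}).$$
By lemma 4, $|D(\mu)-D(\nu)|=O(L2^{-3J/2})$. Let $\kappa$ assign to each fiber the value of $D$ at one of its points, and take the largest $J$ with $20\cdot2^J\le k$. For $k<40$, the bound $0\le D\le2L$ suffices.

For the second estimate, take
$$g_j(x)=|x-t_j|-|t_j|,\qquad t_j=-1+\frac{2j}{k+1}.$$
Let $\Phi(\mu)=(\int g_j\,d\mu)_{j\le k}$. If $\Phi(\mu)\le\Phi(\nu)$ coordinatewise, then $U_\mu-U_\nu\le0$ at every $t_j$ and at $\pm1$. This difference is $2$-Lipschitz, so it is at most $2/(k+1)$ everywhere. The function
$$\kappa(y)=\sup\{D(\mu):\Phi(\mu)\le y\},\qquad y\ge0,$$
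is nondecreasing. By lemma 4, $D(\nu)\le\kappa(\Phi(\nu))\le D(\nu)+4L/(k+1)$. ∎

Neither rate can be improved, even with generators adapted to the divergence.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $k\ge1$,*
$$e_k(A)\ge ck^{-3/2},\qquad e_k^\uparrow(A)\ge ck^{-1}.$$
*The first bound already holds on $2k+4$ letters, and the second on four letters.*

**Proof.** Fix convex functions $g_1,\dots,g_k$. For $|t|\le\frac14$, let $\theta_t$ be the probability measure on $\{-\frac12,\frac12\}$ with mean $t$.

*Arbitrary $\kappa$.* Put $N=2k$ and $d=1/(2N+2)$. Let $t_l=-\frac14+ld$ for $0\le l\le N+1$, and set
$$\sigma_l=\delta_{t_{l-1}}-2\delta_{t_l}+\delta_{t_{l+1}},\qquad1\le l\le N.$$
The vectors $b\in\mathbb R^N$ for which $\sum_lb_l\sigma_l$ annihilates every $g_j$ form a subspace of dimension at least $N/2$. The orthogonal projection onto this subspace has some diagonal entry at least $\frac12$, say the $i$th. Let $b$ be the $i$th column of the projection. Then $b_i\ge\frac12$ and $\|b\|_1\le\sqrt N$.

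The signed measure $\sigma=(4\sqrt N)^{-1}\sum_lb_l\sigma_l$ has total variation at most one and annihilates $1,x,g_1,\dots,g_k$. Moreover,
$$U_\sigma(t_i)=\frac{2db_i}{4\sqrt N}\ge\frac d{4\sqrt N},\qquad U_\sigma(\pm\tfrac12)=0.$$
Consider the two measures
$$\rho=\tfrac14|\sigma|+\tfrac14\delta_{t_i}+\rho_0,\qquad\rho'=\tfrac14|\sigma|+\tfrac14\theta_{t_i}+\rho_0.$$
Here $\rho_0\ge0$ is supported on $\{\pm\frac12\}$ and is chosen so that $\rho,\rho'\in\mathcal A$. It exists because its required mass is at least $\frac12$ and its required first moment is at most $\frac18$ in absolute value.

The measures $\rho\pm\sigma/4$ lie in $\mathcal A_{2k+4}$ and have the same $k$ *f*-divergences. Since $A$ is quadratic,
$$A(\rho+\sigma/4)-A(\rho-\sigma/4)=\int U_\sigma\,d\rho.$$
The same holds for $\rho'$. The two integrals differ by $U_\sigma(t_i)/4$, so one of them has absolute value at least $U_\sigma(t_i)/8$. Every $\kappa$ therefore has error at least $d/(64\sqrt N)\ge ck^{-3/2}$.

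*Nondecreasing $\kappa$.* Let $\gamma_j$ be the positive measure $g_j''$, and put $G_j=\gamma_j([-\frac14,\frac14])$. Divide $[-\frac14,\frac14]$ into $M=32k$ cells of half-width $h=1/(4M)$. Sum the fractions $\gamma_j(\text{open cell})/G_j$ over all cells and all $j$ with $G_j>0$. The sum is at most $k$, so some cell $(t-h,t+h)$ satisfies
$$\gamma_j((t-h,t+h))\le\frac kM\,G_j\qquad\text{for every }j.$$
Set $s=k/M^2$ and
$$\mu=\tfrac12\theta_{-t}+\tfrac14(\delta_{t-h}+\delta_{t+h}),\qquad
\nu_0=\tfrac12\theta_{-t}+\tfrac12\delta_t,\qquad
\nu=\nu_0+s(\theta_t-\delta_t).$$
All three belong to $\mathcal A_4$. We have
$$\int g_j\,d(\mu-\nu_0)=\frac14\int(h-|x-t|)_+\,d\gamma_j(x)\le\frac{hk}{4M}\,G_j=\frac s{16}\,G_j,$$
whereas
$$\int g_j\,d(\nu-\nu_0)=s\int_{-1/2}^{1/2}\big(\tfrac12+\min\{x,t\}\big)\big(\tfrac12-\max\{x,t\}\big)\,d\gamma_j(x)\ge\frac s{16}\,G_j.$$
Thus each of the $k$ *f*-divergences is at least as large at $\nu$ as at $\mu$.

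On the other hand, $A(\mu)-A(\nu_0)=h/4$. Since $U_{\theta_t}-U_{\delta_t}\le\frac12$,
$$A(\nu)-A(\nu_0)=s\int(U_{\theta_t}-U_{\delta_t})\,d(\nu+\nu_0)\le s.$$
Therefore
$$A(\mu)-A(\nu)\ge\frac1{16M}-\frac k{M^2}=\frac1{1024k}.$$
A nondecreasing $\kappa$ must have error at least half this amount at $\mu$ or at $\nu$. ∎

**Remark 3.** On four letters, $A$ is a function of six *f*-divergences but is not a nondecreasing function of any finite number of them. Thus Liang's construction, even with arbitrarily many *f*-divergences and any nondecreasing outer function, does not produce all monotone divergences on a fixed alphabet.

## 5 Conclusion

On $n\ge3$ letters, Amari's conjecture becomes true when one *f*-divergence is replaced by $2n-2$, and it is false for every smaller number. Three basic quantities of hypothesis testing need the full number, which already suffices to identify the pair up to sufficiency. For Lipschitz monotone divergences on arbitrary finite alphabets, accuracy $\varepsilon$ takes order $\varepsilon^{-2/3}$ *f*-divergences in the worst case, and order $\varepsilon^{-1}$ if the outer function is nondecreasing. We have not determined the size of the best error on $n$ letters when $k$ is just below $2n-2$.
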